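\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,latexsym}

\def\H{\mathcal{H}}
\def\X{\mathcal{X}}
\def\S{\mathfrak{S}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcounter{lemma}\newcounter{theorem}\newcounter{proposition}\newcounter{example}
\newenvironment{lemma}{\par\medskip\refstepcounter{lemma}\textbf{Lemma \thelemma.}\ \itshape}{\par\medskip}
\newenvironment{theorem}{\par\medskip\refstepcounter{theorem}\textbf{Theorem \thetheorem.}\ \itshape}{\par\medskip}
\newenvironment{proposition}{\par\medskip\refstepcounter{proposition}\textbf{Proposition \theproposition.}\ \itshape}{\par\medskip}
\newenvironment{example}{\par\medskip\refstepcounter{example}\textbf{Example \theexample.}\ }{\par\medskip}

\begin{document}

\title{An elementary proof of Shirokov's upper bound on the Holevo quantity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
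We give a short self-contained proof of Shirokov's tight bound on the Holevo quantity of an ensemble $\mu$, discrete or continuous, whose average state has finite entropy. The underlying fundamental entropic inequality is obtained, in any separable Hilbert space, from the estimate $\log t\leq t-1$ and one comparison state. Neither data processing nor approximation is used.

The bound involves the difference of the Holevo quantities of two auxiliary ensembles $\mu_+$ and $\mu_-$. We prove it whenever this difference is defined, show that both quantities can be infinite, and give a finite form of the bound which covers that case too.
\end{abstract}

\section{Introduction and preliminaries}

The Holevo quantity of an ensemble $\mu=\{p_i,\rho_i\}_{i\in I}$ of quantum states,
$$
\chi(\mu)\doteq\sum_{i\in I}p_iD(\rho_i\|\bar\rho(\mu)),\qquad \bar\rho(\mu)\doteq\sum_{i\in I}p_i\rho_i,
$$
limits the information about the index $i$ that a measurement can provide \cite{H-73,H-SCI}. Here $D$ is the quantum relative entropy. Upper bounds on $\chi(\mu)$ can be found, for instance, in \cite{Aud,Roga,HUB}. The subject of this note is the main result of Shirokov's paper \cite{Sh}, the bound
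\begin{equation}\label{I}
\chi(\mu)\leq\varepsilon_{av}(\chi(\mu_+)-\chi(\mu_-))+\bar h(\mu)
\end{equation}
for ensembles whose average state has finite entropy. The ensembles $\mu_\pm$ consist of the normalized positive and negative parts of the operators $\rho_i-\bar\rho(\mu)$. The numbers $\varepsilon_{av}$ and $\bar h(\mu)$ are the mean values of the distances $\frac12\|\rho_i-\bar\rho(\mu)\|_1$ and of their binary entropies.

In \cite{Sh} this bound is deduced from the \emph{fundamental entropic inequality} of Audenaert, Bergh, Datta, Jabbour, Capel and Gondolf \cite{ABD},
\begin{equation}\label{FEI}
S(\rho)+\varepsilon S(\tau_-)\leq S(\sigma)+\varepsilon S(\tau_+)+h(\varepsilon),
\end{equation}
where $\varepsilon=\frac12\|\rho-\sigma\|_1$ and $\varepsilon\tau_\pm=[\rho-\sigma]_\pm$. The proof in \cite{ABD} combines concavity and almost convexity of the entropy with monotonicity of the Holevo quantity under a pinching, which is a case of the data processing inequality. That proof is finite-dimensional. One approximation argument extends (\ref{FEI}) to infinite dimensions \cite[Section 7]{ABD}, and a second one extends (\ref{I}) to continuous ensembles \cite[Section 2.2]{Sh}.

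Our proof needs none of these tools. We compare each of the four entropies in (\ref{FEI}) with the mean value of the single observable $-\log\xi$, where
$$
\xi=(1-\varepsilon)\sigma+\varepsilon\tau_+.
$$
These mean values cancel by linearity, and the constants in the four comparisons add up to $h(\varepsilon)$.

The idea of a comparison state $(1-\varepsilon)\sigma+\varepsilon\hat\sigma$ comes from the proof of the sharp continuity bound for the conditional entropy by Berta, Costa Rico, Kossmann, Lami and Zeiss \cite{BCKLZ}, where $\hat\sigma$ is built from $\sigma$ alone. The comparisons themselves (Lemma \ref{L}) are the known bounds of the relative entropy by the min- and max-relative entropies \cite{Datta}. They also occur in \cite[Lemma 2]{ABD}, where they are used to derive consequences of (\ref{FEI}). Our observation is that, with $\hat\sigma=\tau_+$, they prove (\ref{FEI}) itself.\smallskip

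In Section 2 we prove (\ref{FEI}) and then (\ref{I}), for discrete and continuous ensembles, whenever the r.h.s. of (\ref{I}) is not $\infty-\infty$. We also prove a form of (\ref{I}) that needs no such proviso.\smallskip

In Section 3 we use the proof to find the cases of equality, and we show by an example that the proviso is needed in the statement of (\ref{I}).\bigskip

Throughout, $\H$ is a separable Hilbert space, $\S(\H)$ is the set of states on $\H$, and $A_\pm$ are the positive and negative parts of a Hermitian operator $A$. Logarithms are natural, $\log(1/0)=+\infty$ and $0\cdot\infty=0$. We write $S(\rho)=-\Tr\rho\log\rho\in[0,+\infty]$ for the von Neumann entropy and $h(t)=-t\log t-(1-t)\log(1-t)$ for the binary entropy.

Let $\xi=\sum_kx_k|f_k\rangle\langle f_k|$ be a state, where $\{f_k\}$ is an orthonormal basis of $\H$. For $\omega\in\S(\H)$ put
$$
L_\xi(\omega)\doteq-\Tr\omega\log\xi\doteq\sum_k\langle f_k|\omega|f_k\rangle\log(1/x_k)\in[0,+\infty].
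$$
All terms are nonnegative, so $L_\xi$ commutes with sums and integrals of states with nonnegative weights. The relative entropy satisfies\footnote{For $S(\omega)<+\infty$ this is the usual formula for $D$. Otherwise both sides are infinite by Lemma \ref{L}A with $c=1$.}
\begin{equation}\label{D}
D(\omega\|\xi)+S(\omega)=L_\xi(\omega).
\end{equation}
Denote by $\bar S(\nu)$ the mean entropy of the states of an ensemble $\nu$. Averaging (\ref{D}) over $\nu$ with $\xi=\bar\rho(\nu)$ gives the familiar identity
\begin{equation}\label{chi}
\chi(\nu)+\bar S(\nu)=S(\bar\rho(\nu)),
\end{equation}
in which the value $+\infty$ is allowed.

\section{The main inequality}

\subsection{Pairs of states}

\begin{lemma}\label{L}
Let $\omega,\xi\in\S(\H)$, let $P$ be the projector onto the support of $\omega$, and let $c>0$.\smallskip

\textup{A)} If $\,\Tr P\xi\leq c$, then $\,S(\omega)\leq L_\xi(\omega)+\log c$.\smallskip

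\textup{B)} If $\,\xi\geq c\,\omega$, then $\,L_\xi(\omega)\leq S(\omega)-\log c$.
\end{lemma}

\emph{Proof.} Let $\omega=\sum_jw_j|e_j\rangle\langle e_j|$ be a spectral decomposition with all $w_j>0$, and let $u_{jk}=|\langle e_j|f_k\rangle|^2$. With respect to the probability distribution $\{w_ju_{jk}\}$ (cf.~\cite{NS}), the mean of $\log(1/w_j)$ is $S(\omega)$ and the mean of $\log(1/x_k)$ is $L_\xi(\omega)$. The estimate $\log t\leq t-1$ gives
$$
\log\frac1{w_j}\leq\log\frac1{x_k}+\log c+\Bigl(\frac{x_k}{cw_j}-1\Bigr),\qquad
\log\frac1{x_k}\leq\log\frac1{w_j}-\log c+\Bigl(\frac{cw_j}{x_k}-1\Bigr).
$$
So it suffices to check that the mean of $x_k/(cw_j)$ in case A, and the mean of $cw_j/x_k$ in case B, is at most $1$.

A) The mean is $c^{-1}\sum_{j,k}u_{jk}x_k=c^{-1}\Tr P\xi\leq1$.

B) Fix $j$. Since $\xi\geq cw_j|e_j\rangle\langle e_j|$, we have $u_{jk}=0$ whenever $x_k=0$, and we omit these $k$. Evaluating the same operator inequality at the vector $\sum_{k\leq n}x_k^{-1}\langle f_k|e_j\rangle f_k$ gives $s_n\geq cw_js_n^2$, where $s_n=\sum_{k\leq n}u_{jk}/x_k$. Hence $\sum_ku_{jk}\,cw_j/x_k\leq1$. Now multiply by $w_j$ and sum over $j$. $\Box$

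\begin{proposition}\label{P}
Inequality \textup{(\ref{FEI})} holds for all $\rho,\sigma\in\S(\H)$, with the value $+\infty$ allowed on either side.
\end{proposition}

\emph{Proof.} If $\varepsilon=0$, then $\rho=\sigma$. If $\varepsilon=1$, then $\rho$ and $\sigma$ have orthogonal supports, so $\tau_+=\rho$ and $\tau_-=\sigma$. In both cases (\ref{FEI}) is an identity.

Let $0<\varepsilon<1$ and $\xi=(1-\varepsilon)\sigma+\varepsilon\tau_+$. The supports of $\tau_+$ and $\tau_-$ are orthogonal, so $\xi$ gives weight at most $1-\varepsilon$ to the support of $\tau_-$. Apply Lemma \ref{L}A to $\rho$ with $c=1$ and to $\tau_-$ with $c=1-\varepsilon$. Then use the identity $\rho+\varepsilon\tau_-=\sigma+\varepsilon\tau_+$. Finally, apply Lemma \ref{L}B to $\sigma$ with $c=1-\varepsilon$ and to $\tau_+$ with $c=\varepsilon$. This gives
\begin{equation}\label{chain}
\begin{aligned}
S(\rho)+\varepsilon S(\tau_-)&\leq L_\xi(\rho)+\varepsilon L_\xi(\tau_-)+\varepsilon\log(1-\varepsilon)\\
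&=L_\xi(\sigma)+\varepsilon L_\xi(\tau_+)+\varepsilon\log(1-\varepsilon)\\
&\leq S(\sigma)+\varepsilon S(\tau_+)-(1-\varepsilon)\log(1-\varepsilon)-\varepsilon\log\varepsilon.\quad\Box
\end{aligned}
\end{equation}

\subsection{Discrete ensembles}

Let $\mu=\{p_i,\rho_i\}_{i\in I}$ be a finite or countable ensemble and $\bar\rho=\bar\rho(\mu)$. Following \cite{Sh}, put
\begin{itemize}
\item $\varepsilon_i=\frac12\|\rho_i-\bar\rho\|_1$, $\;\varepsilon_{av}=\sum_ip_i\varepsilon_i\;$ and $\;\bar h(\mu)=\sum_ip_ih(\varepsilon_i)$;
\item $\tau_i^\pm=\varepsilon_i^{-1}[\rho_i-\bar\rho]_\pm$ (a fixed arbitrary state if $\varepsilon_i=0$);
\item $\mu_\pm=\{p_i\varepsilon_i/\varepsilon_{av},\tau_i^\pm\}_{i\in I}$ (and $\mu_\pm=\mu$ if $\varepsilon_{av}=0$).
\end{itemize}
Since $\sum_ip_i\varepsilon_i(\tau_i^+-\tau_i^-)=\sum_ip_i(\rho_i-\bar\rho)=0$, we have
\begin{equation}\label{av}
\bar\rho(\mu_+)=\bar\rho(\mu_-).
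\end{equation}

\begin{theorem}\label{T1}
Let $\mu$ be a discrete ensemble in $\S(\H)$ with $S(\bar\rho(\mu))<+\infty$. Then $\bar S(\mu_+)$ and $\bar S(\mu_-)$ are finite, and
\begin{equation}\label{A}
\chi(\mu)\leq\varepsilon_{av}(\bar S(\mu_-)-\bar S(\mu_+))+\bar h(\mu).
\end{equation}
The quantities $\chi(\mu_+)$ and $\chi(\mu_-)$ are both finite or both infinite. If they are finite, then \textup{(\ref{A})} coincides with the inequality
\begin{equation}\label{B}
\chi(\mu)\leq\varepsilon_{av}(\chi(\mu_+)-\chi(\mu_-))+\bar h(\mu).
\end{equation}
Both bounds remain true with $h(\varepsilon_{av})$ in place of $\bar h(\mu)$.\smallskip

If $\dim\H\geq2$, then for every $m\geq1$ equality in \textup{(\ref{A})} and \textup{(\ref{B})} is attained by an ensemble of $m$ distinct states.
\end{theorem}

\textbf{Note:} Thus (\ref{B}) holds whenever its r.h.s. is defined, which is the content of \cite[Theorem 1]{Sh}. The form (\ref{A}) appears in the proof given there.\medskip

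\emph{Proof.} We may assume that $\varepsilon_{av}>0$, since otherwise both sides of (\ref{A}) and (\ref{B}) vanish. Proposition \ref{P} with $\rho=\bar\rho$ and $\sigma=\rho_i$ states that
\begin{equation}\label{one}
S(\bar\rho)+\varepsilon_iS(\tau_i^+)\leq S(\rho_i)+\varepsilon_iS(\tau_i^-)+h(\varepsilon_i).
\end{equation}
Average over $i$ and subtract $\bar S(\mu)$, which is finite by (\ref{chi}). We get
\begin{equation}\label{two}
\chi(\mu)+\varepsilon_{av}\bar S(\mu_+)\leq\varepsilon_{av}\bar S(\mu_-)+\bar h(\mu).
\end{equation}
If the state (\ref{av}) has finite entropy, then by (\ref{chi}) all four quantities $\chi(\mu_\pm)$, $\bar S(\mu_\pm)$ are finite and
$\chi(\mu_+)-\chi(\mu_-)=\bar S(\mu_-)-\bar S(\mu_+)$. So (\ref{two}) is both (\ref{A}) and (\ref{B}).

Suppose now that the state (\ref{av}) has infinite entropy. Let $\varepsilon_i>0$, and let $\{t_j\}$ and $\{r_j\}$ be the eigenvalues of $\tau_i^-$ and $\bar\rho$ in nonincreasing order. Since $\bar\rho-\rho_i\leq\bar\rho$, the min-max principle gives $\varepsilon_it_j\leq r_j$. By the classical Gibbs inequality (Lemma \ref{L}A for diagonal states, with $c=1$),
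$$
\varepsilon_iS(\tau_i^-)\leq\sum_j\varepsilon_it_j\log(1/r_j)\leq S(\bar\rho).
$$
Hence $\bar S(\mu_-)$ is finite. Then (\ref{two}) shows that $\bar S(\mu_+)$ is finite and that (\ref{A}) holds, while (\ref{chi}) shows that $\chi(\mu_+)=\chi(\mu_-)=+\infty$.

Since $h$ is concave, $\bar h(\mu)\leq h(\varepsilon_{av})$.

It remains to attain equality. The case $m=1$ is trivial. For $m\geq2$ take, with equal probabilities, the pure qubit states given by the vectors
$$
\cos\theta\,|0\rangle+\sin\theta\,|1\rangle,\qquad\theta=\pi i/m,\quad i=1,\dots,m
$$
(for $m=3$ this is \cite[Example 2]{Sh}). Their average is the maximally mixed qubit state, so $\varepsilon_i=1/2$ and all the states $\tau_i^\pm$ are pure. Both sides of (\ref{A}) and (\ref{B}) equal $\log2$. $\Box$

\subsection{Continuous ensembles}

Let $\pi$ be a probability measure on a measurable space $\X$, and let $x\mapsto\rho_x$ be a measurable map from $\X$ to $\S(\H)$. For the ensemble $\mu=\{\pi,\rho_x\}_{x\in\X}$ we define $\bar\rho(\mu)$, $\chi(\mu)$, $\bar S(\mu)$, $\varepsilon_x$, $\tau_x^\pm$, $\varepsilon_{av}$ and $\bar h(\mu)$ as above, with integrals against $\pi$ in place of sums (cf.~\cite{H-Sh}). The ensemble $\mu_\pm$ consists of the states $\tau_x^\pm$ with the measure $\varepsilon_{av}^{-1}\varepsilon_x\pi(dx)$. All integrands are measurable, because the maps $A\mapsto A_\pm$ are trace-norm continuous and $S$ and $D$ are lower semicontinuous.

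\begin{theorem}\label{T2}
The claims of Theorem \ref{T1} about \textup{(\ref{A})} and \textup{(\ref{B})} hold for every ensemble $\mu=\{\pi,\rho_x\}_{x\in\X}$ with $S(\bar\rho(\mu))<+\infty$. If $\dim\H\geq2$, equality is attained by an ensemble with a nonatomic measure $\pi$.
\end{theorem}

\textbf{Note:} In \cite[Theorem 2]{Sh} the space $\X$ is metric and $\rho_x$ is continuous in $x$. We do not need these assumptions.\medskip

\emph{Proof.} Identity (\ref{chi}) holds by Tonelli's theorem, and (\ref{av}) by linearity of the integral. The proof of Theorem \ref{T1} now applies word for word, with (\ref{one}) integrated against $\pi$. For equality, let $\theta$ be uniformly distributed on $[0,\pi)$ in the qubit ensemble above. $\Box$

\section{Applications}

\subsection{A remainder term and the cases of equality}

The first step of (\ref{chain}) discards the term $D(\rho\|\xi)$. Keeping it gives the following refinement.

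\begin{proposition}\label{EQ}
Let $\mu=\{\pi,\rho_x\}_{x\in\X}$ be a discrete or continuous ensemble whose average state $\bar\rho$ has finite entropy. Then the r.h.s. of \textup{(\ref{A})} exceeds $\chi(\mu)$ by at least
\begin{equation}\label{rem}
\frac12\int_\X\varepsilon_x^2\,\|\rho_x-\tau_x^+\|_1^2\,\pi(dx).
\end{equation}
Equality holds in \textup{(\ref{A})} if and only if, for almost all $x$, we have $\rho_x=P_x\bar\rho/\Tr P_x\bar\rho$ with a projector $P_x$ commuting with $\bar\rho$.
\end{proposition}

\emph{Proof.} In (\ref{chain}) we have $\rho-\xi=\varepsilon(\sigma-\tau_-)$. By (\ref{D}) and Pinsker's inequality $D(\rho\|\xi)\geq\frac12\|\rho-\xi\|_1^2$ \cite{H-SCI}, we may therefore add $\frac12\varepsilon^2\|\sigma-\tau_-\|_1^2$ to the l.h.s. of (\ref{FEI}). This term vanishes for $\varepsilon=0$ and $\varepsilon=1$. Taking $\rho=\bar\rho$, $\sigma=\rho_x$ and integrating proves the first claim.

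Almost every $\rho_x$ is supported within the support of $\bar\rho$, so $\varepsilon_x<1$ almost everywhere. Equality in (\ref{A}) forces (\ref{rem}) to vanish. Then, for almost all $x$, either $\rho_x=\bar\rho$ and we take $P_x=I_\H$, or $\rho_x=\tau_x^+$. In the latter case
\begin{equation}\label{mix}
\bar\rho=(1-\varepsilon_x)\rho_x+\varepsilon_x\tau_x^-
\end{equation}
is a mixture of states with orthogonal supports, and we take for $P_x$ the support projector of $\rho_x$.

Conversely, let $\rho_x\neq\bar\rho$ have the stated form. Then $\varepsilon_x=1-\Tr P_x\bar\rho$, $\tau_x^+=\rho_x$, and (\ref{mix}) is again an orthogonal mixture. So $S(\bar\rho)=(1-\varepsilon_x)S(\rho_x)+\varepsilon_xS(\tau_x^-)+h(\varepsilon_x)$, which is equality in (\ref{one}). Equality in (\ref{one}) is obvious for $\rho_x=\bar\rho$, and it remains to integrate. $\Box$

\subsection{On the finiteness of $\chi(\mu_\pm)$}

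By (\ref{chi}), the quantities $\chi(\mu_\pm)$ are finite if $\dim\H<+\infty$. The proof in \cite{Sh} asserts that $S(\bar\rho(\mu))<+\infty$ always implies $S(\bar\rho(\mu_\pm))<+\infty$. In infinite dimensions this implication can fail.

\begin{example}
Let $|0\rangle,|3\rangle,|4\rangle,\dots$ be orthonormal vectors. For $k\geq3$ put
$$
t_k=(\log k)^{-1/2},\qquad q_k=\frac{a}{k(\log k)^{3/2}},
$$
where $a$ is chosen so that $\sum_kq_k=1$. Let $\psi_0=|0\rangle\langle0|$, let $\psi_k^\pm$ be the pure states given by the vectors $\sqrt{1-t_k^2}\,|0\rangle\pm t_k|k\rangle$, and let $\gamma=\frac12\sum_kq_k(\psi_k^++\psi_k^-)$. The state $\gamma$ is diagonal, with $\langle k|\gamma|k\rangle=q_kt_k^2$.

Let $\mu$ consist of the state $\psi_0$ with probability $1/2$ and of the states $\frac12(\gamma+\psi_k^\pm)$, each with probability $q_k/4$. Then $\bar\rho=\frac12(\gamma+\psi_0)$, and the operators $\rho_i-\bar\rho$ are $\frac12(\psi_0-\gamma)$ and $\frac12(\psi_k^\pm-\psi_0)$. Since $|\psi_k^\pm-\psi_0|=t_k(\psi_0+|k\rangle\langle k|)$, the operator
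$$
2\varepsilon_{av}\,\bar\rho(\mu_\pm)=\sum_ip_i|\rho_i-\bar\rho|
$$
is diagonal, and its $k$-th entry is $q_k(t_k+t_k^2)/4$ for $k\geq3$.

A distribution with terms of order $k^{-1}(\log k)^{-\alpha}$ has finite entropy exactly when $\alpha>2$. Here $\alpha=5/2$ for $\bar\rho$ and $\alpha=2$ for $\bar\rho(\mu_\pm)$. Thus $S(\bar\rho)<+\infty$ and $S(\bar\rho(\mu_\pm))=+\infty$. By Theorem \ref{T1} and (\ref{chi}), $\chi(\mu_+)=\chi(\mu_-)=+\infty$. For this ensemble the r.h.s. of (\ref{B}) is undefined, while (\ref{A}) is a valid finite bound.
\end{example}

\end{document}
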